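# CHANNEL CAPACITY AND THE BEST CONVEX APPROXIMATION OF CONIC CHANCE CONSTRAINTS AT SMALL RISK

Claude

*Autonomous unpublished manuscript*

**Abstract:** The chance constraint $\mathrm{Prob}\{A\xi+b\in\mathcal K\}\ge1-\varepsilon$ is in general not convex in $(A,b)$. We study the least factor $\kappa(\varepsilon)$ such that some convex set contains all pairs of risk at most $\varepsilon$ and only pairs of risk at most $\kappa(\varepsilon)\varepsilon$. For every proper cone $\mathcal K$, the supremum of $\limsup_{\varepsilon\to0}\kappa(\varepsilon)$ over finite mixtures of nondegenerate Gaussian laws is shown to be the exponential of the supremum of the Shannon capacities of the stochastic matrices that factor through $\mathcal K$. For nondegenerate regularly varying laws of index $\alpha>1$, the same holds with the Rényi capacity of order $\alpha/(\alpha-1)$. For a symmetric cone and a single nondegenerate Gaussian law in dimension at least two, $\kappa(\varepsilon)$ tends to the rank of the cone. For Gaussian noise and products of second-order cones, an explicit sampled second-order-cone system attains this factor as $\varepsilon\to0$, uniformly in the dimensions. Finally, for a fixed cone, risk level and noise law with connected support, $\kappa(\varepsilon)$ separates the polynomial-time from the NP-hard risk factors for bounded programs with many such constraints and a small fixed tolerance.

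**Key words:** *chance constraint, second-order cone, convex approximation, channel capacity, Monte Carlo approximation*

**Mathematics Subject Classification:** *90C15, 90C25, 90C60, 94A17*

## 1 Introduction

This paper concerns the conic chance constraint
$$R(X):=\mathrm{Prob}\{X(\xi)\notin\mathcal K\}\le\varepsilon,\qquad X(\xi)=A\xi+b. \tag{1.1}$$
Here $\mathcal K\subseteq\Re^n$ is a proper cone (closed, convex, pointed and solid), $\xi$ is a random vector in $\Re^d$, and the affine map $X$ is the decision variable. We call $R(X)$ the *risk* of $X$ and write $\mathcal F_\varepsilon$ for the set of solutions of (1.1).

Sun, Yu, Lin and Dong [26] solve stochastic second-order-cone (SOC) complementarity problems by Monte Carlo sampling, and apply their method to the chance-constrained optimal power flow model of [4]. That application is possible because each chance constraint involves one linear inequality and Gaussian noise, and so is exactly an SOC constraint. When the random constraint is itself conic, $\mathcal F_\varepsilon$ need not be convex, and some accuracy in the risk must be given up to obtain a convex model. The least possible loss is
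$$\kappa(\varepsilon):=\varepsilon^{-1}\sup\{R(X)\mid X\in\mathrm{co}\,\mathcal F_\varepsilon\}. \tag{1.2}$$
Equivalently, $\kappa(\varepsilon)$ is the least $\rho$ for which some convex set $\mathcal C$ satisfies $\mathcal F_\varepsilon\subseteq\mathcal C\subseteq\mathcal F_{\rho\varepsilon}$.

We show that at small risk this loss is governed by a quantity from information theory. Call a row-stochastic matrix a $\mathcal K$-*channel* if its entries are $\langle y_i,b_j\rangle$ with $y_i\in\mathcal K^*$ and $b_j\in\mathcal K$. Let $\log r_\beta(\mathcal K)$ be the supremum of the capacities of order $\beta$ of these channels, where $\beta=1$ gives Shannon's capacity. Our results are as follows.

1. For finite mixtures of nondegenerate Gaussian laws, $\limsup_{\varepsilon\to0}\kappa(\varepsilon)\le r_1(\mathcal K)$. For nondegenerate regularly varying laws of index $\alpha>1$, the bound is $r_{\alpha/(\alpha-1)}(\mathcal K)$. For every proper cone, both bounds are sharp over their classes (Section 3).
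2. For a symmetric cone, every $r_\beta$ equals the rank, and any nondegenerate Gaussian law with $d\ge2$ attains it in the limit. The limit is thus $2$ for an SOC constraint of dimension at least two and $k$ for a linear matrix inequality of order $k$ (Section 4).
3. For Gaussian noise and products of second-order cones, a sampled SOC system achieves the rank up to a factor $1+o(1)$ that does not depend on any dimension (Section 5).
4. For a fixed cone, risk level and law with connected support, and a small fixed tolerance, any factor in $[1,\kappa(\varepsilon))$ is NP-hard to achieve, whether or not the method is convex. On bounded programs, any factor above $\kappa(\varepsilon)$ is achieved in polynomial time (Section 6).

The sandwich $\mathcal F_\varepsilon\subseteq\mathcal C\subseteq\mathcal F_{\rho\varepsilon}$ is the notion of approximation used by Lubin, Bienstock and Vielma [18]. They prove that two-sided linear Gaussian constraints are convex for $\varepsilon\le1/2$ and approximate them by SOC constraints with $\rho=1.25$. Safe convex approximations, including ones for conic constraints, are developed in [3, 20]. Sufficient conditions for exact convexity at small risk appear in [27], and the asymptotics of a fixed program as $\varepsilon\to0$ are studied in [5, 9]. To our knowledge, the limit of (1.2) has not been determined before for any nonpolyhedral cone. For $\mathcal K=\Re_+$, our heavy-tailed bound is a form of the known asymptotic subadditivity of value-at-risk [11].

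Factorizations through a cone were studied in [13]. Their capacity has been considered in the foundations of quantum theory. The value $r_1=k$ for semidefinite matrices of order $k$ is Holevo's bound [15], the bound $r_1\le n$ is in [12], and a bound by the asymmetry of the state space, which underlies (4.1) below, is in [19]. The new point here is that these capacities determine (1.2).

Throughout, $\mathcal K^*$ is the dual cone, $h_0$ is a fixed point of $\mathrm{int}\,\mathcal K$, and $u_1,u_2,\dots$ are the coordinate vectors. A *gauge* is a finite nonnegative sublinear function. The standard normal distribution function is $\Phi$, and $\bar\Phi:=1-\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line. By Fatou's lemma, $R$ is lower semicontinuous and $X\mapsto\mathrm{Prob}\{X(\xi)\notin\mathrm{int}\,\mathcal K\}$ is upper semicontinuous. Since $\mathcal F_\varepsilon$ is a cone, every element of $\mathrm{co}\,\mathcal F_\varepsilon$ is a sum of $n(d+1)$ elements of $\mathcal F_\varepsilon$.

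## 2 Preliminaries

This section collects the definitions and facts needed in the proofs.

### 2.1 The capacity of a cone

For probability vectors $p,q$, the Rényi divergences are
$$D_1(p\|q):=\sum_jp_j\log\frac{p_j}{q_j},\qquad D_\beta(p\|q):=\frac1{\beta-1}\log\sum_jp_j^\beta q_j^{1-\beta}\quad(1<\beta<\infty).$$
They are lower semicontinuous in $q$, and jointly continuous in $(\beta,p,q)$ where $q>0$; see [28]. If $p\le\rho q$, then $D_\beta(p\|q)\le\log\rho$.

The capacity of a row-stochastic matrix $P$ with rows $P_i$ is
$$C_\beta(P):=\min_q\max_iD_\beta(P_i\|q).$$
We use the classical identities [8]
$$C_1(P)=\max_\pi\sum_{i,j}\pi_iP_{ij}\log\frac{P_{ij}}{(\pi P)_j}, \tag{2.1}$$
$$e^{C_\beta(P)}=\max_\pi\Big(\sum_jN_j\Big)^{\beta/(\beta-1)},\qquad N_j:=\Big(\sum_i\pi_iP_{ij}^\beta\Big)^{1/\beta}\quad(\beta>1), \tag{2.2}$$
where $\pi$ ranges over probability vectors.

**Definition 2.1.** For $1\le\beta<\infty$, let $r_\beta(\mathcal K):=\sup\{e^{C_\beta(P)}\mid P\text{ is a }\mathcal K\text{-channel}\}$.

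**Lemma 2.2.** (i) *The supremum may be restricted to channels with at most $n$ rows. In particular, $r_\beta(\mathcal K)\le n$.*

(ii) *Given $b_1,\dots,b_s\in\mathcal K$, there is a probability vector $q$ such that $D_\beta(p\|q)\le\log r_\beta(\mathcal K)$ for every probability vector $p=(\langle y,b_j\rangle)_j$ with $y\in\mathcal K^*$.*

*Proof.* (i) Let $P_{ij}=\langle y_i,b_j\rangle$, and let $\pi$ be optimal in (2.1) or (2.2).

Suppose $\beta=1$. On the polytope $\{\pi'\ge0\mid\sum\pi_i'y_i=\sum\pi_iy_i\}$ we have $\sum\pi_i'=1$ and $\pi'P=\pi P$, so the objective in (2.1) is linear there. An optimal vertex has at most $n$ nonzero entries.

Suppose $\beta>1$, and discard any zero $b_j$. Maximize $\sum\lambda_jN_j$ over the polytope $\{\lambda\ge0\mid\sum\lambda_jb_j=\sum b_j\}$. Replacing $b_j$ by $\lambda_jb_j$ at an optimal vertex gives a $\mathcal K$-channel with $s\le n$ nonzero columns and no smaller capacity. For this channel, the objective in (2.2) is a strictly increasing function of the point $\sum_i\pi_i(P_{ij}^\beta)_j$ of a polytope in $\Re^s$. Its maximum lies in a face of dimension at most $s-1$, so $s$ rows suffice.

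Taking $q$ to be the average of the rows gives $r_\beta(\mathcal K)\le n$.

(ii) Each $p$ defines a compact set of admissible $q$. Finitely many such $p$ form a $\mathcal K$-channel, so these sets have the finite intersection property. □

### 2.2 Tails of the noise

**Definition 2.3.** We say that $\xi$ has *tail index* $\alpha\in(1,\infty]$ if the following conditions hold.

**(T1)** Every open half-space has positive probability.

**(T2)** There is a function $\theta=\theta(\varepsilon)$, tending to $\alpha$ as $\varepsilon\to0$, with the following property. Along any sequence $\varepsilon\to0$, for any gauges $g=g_\varepsilon$ with $\mathrm{Prob}\{g(\xi)>1\}=O(\varepsilon)$ and each fixed $v>0$,
$$\mathrm{Prob}\{g(\xi)^\theta>v\}=v^{-1}\,\mathrm{Prob}\{g(\xi)>1\}+o(\varepsilon).$$

By (T1) and lower semicontinuity, $\inf_{\|u\|=1}\mathrm{Prob}\{\langle u,\xi\rangle>t\}>0$ for each $t$. By separation, a closed convex set therefore contains any prescribed ball once its probability is close enough to one.

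Recall that $\xi$ is *regularly varying* with index $\alpha$ and spectral measure $\Gamma$ on the unit sphere if
$$\frac{\mathrm{Prob}\{g(\xi)>t\}}{\mathrm{Prob}\{\|\xi\|>t\}}\longrightarrow\int g^\alpha\,d\Gamma\qquad(t\to\infty) \tag{2.3}$$
for every continuous positively homogeneous $g\ge0$. We call such a law *nondegenerate* if $\Gamma$ is not concentrated on a closed hemisphere. For independent Student $t_\alpha$ coordinates, $\Gamma$ is uniform on $\{\pm u_i\}$; see [24].

**Lemma 2.4.** (i) *A nondegenerate regularly varying law of index $\alpha>1$ has tail index $\alpha$.*

(ii) *A finite mixture of nondegenerate Gaussian laws has tail index $\infty$.*

*Proof.* Condition (T1) is clear in both cases.

(i) Take $\theta\equiv\alpha$. We may assume $g\ne0$. Put $t:=1/\max_{\|u\|=1}g(u)$, which tends to infinity by (T1). Every subsequence has a further subsequence along which $tg$ converges uniformly on the sphere to a gauge $\hat g\ne0$. Nondegeneracy gives $\int\hat g^\alpha d\Gamma>0$. Squeeze $tg$ between $(\hat g-\eta\|\cdot\|)_+$ and $\hat g+\eta\|\cdot\|$, apply (2.3), and let $\eta\to0$. This yields $\mathrm{Prob}\{g^\alpha>v\}/\mathrm{Prob}\{g>1\}\to1/v$.

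(ii) Take $\theta=z^2$ with $z:=\sqrt{2\log(1/\varepsilon)}$. It suffices to treat one component, which a linear change of variables turns into $N(\mu,I)$. Put $\rho(u):=1/g(u)$ and $\lambda:=v^{1/\theta}$. In polar coordinates,
$$\mathrm{Prob}\{g>\lambda\}=\int m_u(\lambda\rho(u))\,du,\qquad m_u(\rho):=(2\pi)^{-d/2}\int_\rho^\infty e^{-\|tu-\mu\|^2/2}t^{d-1}dt.$$
The set $\{g\le1\}$ lies in a half-space whose boundary is at distance $\inf\rho$ from the origin. Hence $\bar\Phi(\inf\rho+\|\mu\|)=O(\varepsilon)$, and eventually $\inf\rho\ge z-\|\mu\|-1$.

Directions with $\rho(u)>z+\|\mu\|+2$ contribute at most $\mathrm{Prob}\{\|\xi-\mu\|>z+1\}=o(\varepsilon)$ to either probability in (T2). In the other directions, $\rho(u)=z+O(1)$ and $\lambda\rho(u)-\rho(u)=(\log v+o(1))/z$. Since $-(\log m_u)'(t)=(1+o(1))t$ uniformly in $u$, the ratio $m_u(\lambda\rho(u))/m_u(\rho(u))$ tends uniformly to $1/v$. □

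### 2.3 Gaussian inequalities

We use Ehrhard's inequality [10] in the following form. If $\xi$ is Gaussian and $\{(x,t)\mid x\in S_t\}$ is closed and convex, then $t\mapsto\Phi^{-1}(\mathrm{Prob}\{\xi\in S_t\})$ is concave where the probability is positive.

The function $\psi:=-\log\bar\Phi$ satisfies $0<\psi''<1$ and $\psi'(z)>z$. Put $L:=\log(1/\varepsilon)$, $z:=\bar\Phi^{-1}(\varepsilon)$ and $\gamma:=\psi'(z)$. Then $\gamma\ge\sqrt L$ for small $\varepsilon$, and
$$L+u\le\psi(z+u/\gamma)\le L+u+\frac{u^2}{2\gamma^2}\qquad(u\in\Re). \tag{2.4}$$

## 3 The Capacity Formula

In this section $\beta:=\alpha/(\alpha-1)$, with $\beta:=1$ when $\alpha=\infty$. We begin with the upper bound.

**Theorem 3.1.** *If $\mathcal K$ is a proper cone and $\xi$ has tail index $\alpha\in(1,\infty]$, then*
$$\limsup_{\varepsilon\to0}\kappa(\varepsilon)\le r_\beta(\mathcal K).$$

*Proof.* Let $\varepsilon\to0$ along a sequence. For each $\varepsilon$, let $X=\sum_{j=1}^sX_j$, where $s=n(d+1)$ and each $X_j(x)=A_jx+b_j$ belongs to $\mathcal F_\varepsilon$. We must show that $\limsup R(X)/\varepsilon\le r_\beta(\mathcal K)$.

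*Step 1: a violation selects a row of a channel.* For small $\varepsilon$, the closed convex set $X_j^{-1}(\mathcal K)$ contains the unit ball. Hence $b_j\in\mathcal K$, and this set equals $\{g_j\le1\}$ for a gauge $g_j$. For $t>g_j(x)$ we have $A_jx+tb_j=tX_j(x/t)\in\mathcal K$. Letting $t\downarrow g_j(x)$ gives
$$X_j(x)-(1-g_j(x))b_j\in\mathcal K.$$
Suppose $X(x)\notin\mathcal K$. Then some $y\in\mathcal K^*$ has $\langle y,X(x)\rangle<0$, and therefore $\sum_j\langle y,b_j\rangle(g_j(x)-1)>0$. After scaling $y$, the vector $p=(\langle y,b_j\rangle)_j$ is a probability vector and
$$\sum_jp_jg_j(x)>1. \tag{3.1}$$

*Step 2: one gauge covers all rows.* Fix $\eta\in(0,1)$ and put $r:=r_\beta(\mathcal K)/(1-\eta)^2$. Take $q$ from Lemma 2.2(ii) and replace each $q_j$ by $(1-\eta)q_j+\eta/s$. This increases $D_\beta(p\|q)$ by at most $-\log(1-\eta)$.

Now $q_j\ge\eta/s$, and $\beta':=\theta/(\theta-1)$ tends to $\beta$. By uniform continuity, for small $\varepsilon$ we have $D_{\beta'}(p\|q)\le\log r$ for all $p$ as in Step 1. Hölder's inequality gives
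$$\Big(\sum_jp_jg_j\Big)^\theta\le e^{D_{\beta'}(p\|q)}\sum_jq_jg_j^\theta\le rU,\qquad U:=\sum_jq_jg_j^\theta.$$
The function $U^{1/\theta}$ is a gauge, and $\mathrm{Prob}\{U>1\}\le s\varepsilon$. So (3.1) and (T2) imply
$$R(X)\le\mathrm{Prob}\{U>1/r\}=r\,\mathrm{Prob}\{U>1\}+o(\varepsilon). \tag{3.2}$$

*Step 3: averaging does not increase the tail.* Fix $\Lambda>1$ and put $\Lambda':=\Lambda s/\eta$. Then $\min\{U,\Lambda\}\le\sum_jq_j\min\{g_j^\theta,\Lambda'\}$, because the right side either equals $U$ or is at least $\Lambda$. Subtracting one and taking positive parts and expectations, we get
$$\int_1^\Lambda\mathrm{Prob}\{U>v\}\,dv\le\sum_jq_j\int_1^{\Lambda'}\mathrm{Prob}\{g_j^\theta>v\}\,dv.$$
All integrands are at most $s\varepsilon$. By (T2) and dominated convergence,
$$\mathrm{Prob}\{U>1\}\log\Lambda\le\varepsilon\log\Lambda'+o(\varepsilon).$$
With (3.2), this gives $\limsup R(X)/\varepsilon\le r\log\Lambda'/\log\Lambda$. Let $\Lambda\to\infty$ and then $\eta\to0$. □

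The laws that show sharpness depend on the cone only through its dimension.

**Theorem 3.2.** *Let $\mathcal K\subseteq\Re^n$ be a proper cone.*

(i) *If $1<\alpha<\infty$ and $\xi$ has $d\ge n$ independent Student $t_\alpha$ coordinates, then $\lim_{\varepsilon\to0}\kappa(\varepsilon)=r_\beta(\mathcal K)$.*

(ii) *Let $\kappa_M$ be the factor (1.2) for the mixture $\frac1n\sum_{i=1}^nN(Mu_i,I)$ on $\Re^{n+1}$. Then*
$$\lim_{M\to\infty}\ \liminf_{\varepsilon\to0}\kappa_M(\varepsilon)=r_1(\mathcal K).$$

*Proof.* Only the lower bounds remain to be proved. Fix a $\mathcal K$-channel $P_{ij}=\langle y_i,b_j\rangle$ with $n$ rows, repeating rows if necessary. Let $\pi$ be optimal in (2.2) or (2.1). By Lemma 2.2(i), it suffices to obtain the lower bound $e^{C_\beta(P)}$.

(i) For each $j$, choose $a_{ij}\ge0$ with
$$\sum_ia_{ij}^\alpha=1,\qquad\sum_i\pi_i^{1/\beta}P_{ij}a_{ij}=N_j.$$
Put $a_j:=\sum_ia_{ij}u_i$, $X_j(x):=(t-\langle a_j,x\rangle)b_j$ and $X:=\sum_jX_j$. By (2.3), as $t\to\infty$,
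$$R(X_j)\le(1+o(1))\,\mathrm{Prob}\{\xi_1>t\}.$$
Since $\langle y_i,X(x)\rangle=t-\sum_jP_{ij}\langle a_j,x\rangle$, we have $X(x)\notin\mathcal K$ whenever $g(x):=\max_i(\sum_jP_{ij}\langle a_j,x\rangle)_+$ exceeds $t$. By (2.3) and Hölder's inequality,
$$\liminf_{t\to\infty}\frac{R(X)}{\mathrm{Prob}\{\xi_1>t\}}\ge\sum_i\Big(\sum_jP_{ij}a_{ij}\Big)^\alpha\ge\Big(\sum_i\pi_i^{1/\beta}\sum_jP_{ij}a_{ij}\Big)^\alpha=e^{C_\beta(P)}.$$
Choose $t$ by $(1+\eta)\mathrm{Prob}\{\xi_1>t\}=\varepsilon$. Let $\varepsilon\to0$ and then $\eta\to0$.

(ii) Take any $w_{ij}>0$ with $\sum_iw_{ij}=1$. Put $a_j:=\sum_{i\le n}\log(nw_{ij})u_i$ and
$$X_j(x):=\Big(z-x_{n+1}-\frac{\langle a_j,x\rangle}{Mz}\Big)b_j,\qquad X:=\sum_jX_j.$$
For a fixed $a\perp u_{n+1}$, the probability of $\xi_{n+1}+\langle a,\xi\rangle/(Mz)>z$ under the $i$th component is
$$\bar\Phi\Bigg(\frac{z-\langle a,u_i\rangle/z}{\sqrt{1+\|a\|^2/(Mz)^2}}\Bigg)=(1+o(1))\,\bar\Phi(z)\exp\Big(\langle a,u_i\rangle+\frac{\|a\|^2}{2M^2}\Big)$$
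as $z\to\infty$. Taking $a=a_j$ gives
$$R(X_j)\le(1+o(1))\,\bar\Phi(z)\,e^{\|a_j\|^2/(2M^2)}.$$
Testing $X$ against $y_i$ under the $i$th component, that is, taking $a=\sum_jP_{ij}a_j$, gives
$$R(X)\ge(1+o(1))\,\bar\Phi(z)\sum_i\prod_jw_{ij}^{P_{ij}}.$$
Choosing $z$ from $\varepsilon$ as in (i), we obtain
$$\liminf_{M\to\infty}\liminf_{\varepsilon\to0}\kappa_M(\varepsilon)\ge\sum_i\prod_jw_{ij}^{P_{ij}}\ge\exp\sum_{i:\pi_i>0}\sum_j\pi_iP_{ij}\log\frac{w_{ij}}{\pi_i},$$
where the last step is the weighted arithmetic-geometric mean inequality. Let $w_{ij}\to\pi_iP_{ij}/(\pi P)_j$ in each column with $(\pi P)_j>0$. By (2.1), the right side tends to $e^{C_1(P)}$. □

Combining the two theorems with Lemma 2.4 gives the main result.

**Corollary 3.3.** *For every proper cone $\mathcal K$,*
$$\sup_\xi\ \limsup_{\varepsilon\to0}\kappa(\varepsilon)=\sup_\xi\ \liminf_{\varepsilon\to0}\kappa(\varepsilon)=r_1(\mathcal K),$$
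*where $\xi$ ranges over finite mixtures of nondegenerate Gaussian laws in all dimensions. If $\xi$ ranges over nondegenerate regularly varying laws of index $\alpha>1$, both suprema equal $r_{\alpha/(\alpha-1)}(\mathcal K)$.*

## 4 Capacities of Particular Cones

We now compare $r_\beta$ with two familiar invariants. Let $\ell(\mathcal K)$ be the largest length $\ell$ of a chain of faces $\{0\}=F_0\subsetneq\dots\subsetneq F_\ell=\mathcal K$. Say that $\mathcal K$ is $\rho$-*dominated* if for every $h\in\mathrm{int}\,\mathcal K$ there is $\bar y\in\mathcal K^*$ with
$$\langle\bar y,h\rangle\le\rho,\qquad\langle\bar y,w\rangle h-w\in\mathcal K\quad\forall w\in\mathcal K. \tag{4.1}$$

A cone with a $\nu$-logarithmically homogeneous self-concordant barrier $B$ is $\nu$-dominated. Indeed, $\bar y=-\nabla B(h)$ satisfies $\langle\bar y,h\rangle=\nu$ and $\|w\|_h\le\langle\bar y,w\rangle$ for $w\in\mathcal K$, and the unit ball of the Hessian norm $\|\cdot\|_h$ around $h$ lies in $\mathcal K$; see [21, Chapter 2].

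**Theorem 4.1.** *If $\mathcal K\subseteq\Re^n$ is a $\rho$-dominated proper cone, then*
$$\ell(\mathcal K)\le r_\beta(\mathcal K)\le\min\{n,\rho\}\qquad(1\le\beta<\infty).$$
*For every proper cone and every nondegenerate Gaussian law with $d\ge2$, we have $\kappa(\varepsilon)\ge\ell(\mathcal K)-o(1)$ as $\varepsilon\to0$, where the error depends only on $\varepsilon$ and $\ell(\mathcal K)$.*

*Proof.* For the upper bound, let $P_{ij}=\langle y_i,b_j\rangle$ and $h:=\sum b_j$. We may assume $h\in\mathrm{int}\,\mathcal K$: otherwise append $\eta h_0$ to the $b_j$, renormalize the rows, and use the continuity of (2.1) and (2.2) in $P$. By (4.1), $P_{ij}\le\langle\bar y,b_j\rangle\le\rho q_j$ with $q_j:=\langle\bar y,b_j\rangle/\langle\bar y,h\rangle$. Hence $C_\beta(P)\le\log\rho$.

For the lower bounds, fix $\eta>0$ and choose $b_i,y_i$ for $i=1,\dots,\ell$ in turn. Take $b_i\in F_i\setminus F_{i-1}$ so short that $\langle y_j,b_i\rangle\le\eta$ for $j<i$. Since $F_{i-1}$ is a face, $\sum_{j<i}b_j-\eta b_i\notin\mathcal K$. Separation gives $y_i\in\mathcal K^*$ with $\langle y_i,b_i\rangle=1$ and $\sum_{j<i}\langle y_i,b_j\rangle<\eta$.

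Normalizing the rows and letting $\eta\to0$, we obtain $\mathcal K$-channels $P$ that tend to the identity matrix of order $\ell$. Thus $r_\beta(\mathcal K)\ge\ell$.

In the Gaussian case we may take $\xi$ standard. Choose distinct unit vectors $v_1,\dots,v_\ell$ in a coordinate plane, and put $X_j(x):=(z-\langle v_j,x\rangle)b_j$ with $z=\bar\Phi^{-1}(\varepsilon)$. Each $X_j$ has risk $\varepsilon$. Their sum leaves $\mathcal K$ whenever $\max_i\sum_jP_{ij}\langle v_j,x\rangle>z$. Letting $P$ tend to the identity, we get
$$\varepsilon\kappa(\varepsilon)\ge\mathrm{Prob}\Big\{\max_j\langle v_j,\xi\rangle>z\Big\}\ge\ell\varepsilon-\sum_{i<j}\bar\Phi\Big(\frac{2z}{\|v_i+v_j\|}\Big)=(\ell-o(1))\varepsilon.\qquad\square$$

**Corollary 4.2.** *Let $k$ be the rank of $\mathcal K$ if $\mathcal K$ is symmetric, its dimension if it is polyhedral, and $3$ if it is the exponential cone. Then $r_\beta(\mathcal K)=k$ for all $\beta$, and $\kappa(\varepsilon)\to k$ as $\varepsilon\to0$ for every nondegenerate Gaussian law with $d\ge2$.*

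*Proof.* In a symmetric cone, a Jordan frame gives a chain of faces of length $k$, and $-\log\det$ is a barrier with $\nu=k$. In the other two cases $\ell(\mathcal K)=n$. Apply Theorems 3.1 and 4.1. □

In general, the capacity is determined by neither the chain length nor the barrier bound.

**Example 4.3.** Let $\mathcal K_p:=\{(t,x)\in\Re\times\Re^{n-1}\mid\|x\|_p\le t\}$ with $1<p<\infty$ and $n\ge3$. Then $\ell(\mathcal K_p)=2$. On the other hand, $r_\beta(\mathcal K_p)\to n$ as $p\to\infty$. This is because a channel of the polyhedral cone $\mathcal K_\infty$ whose vectors $b_j$ are interior is a $\mathcal K_p$-channel for large $p$.

For fixed $p$, however, $r_\beta(\mathcal K_p)$ is bounded independently of $n$. For $\ell_p$-unit vectors $v,w$, put $v^*:=(|v_i|^{p-1}\mathrm{sgn}\,v_i)_i$ and $E(w,v):=1-\langle v^*,w\rangle\in[0,2]$. Then $E(w,v)$ is the sum over coordinates of the Bregman divergence of $|\cdot|^p/p$.

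The scalar divergence at $(s,t)$ is comparable to $(|s|^{p/2}\mathrm{sgn}\,s-|t|^{p/2}\mathrm{sgn}\,t)^2$. Indeed, both are $p$-homogeneous, and on the unit circle both vanish only on the diagonal, to exactly second order. Hence
$$E(w,v)\le c_p\big(E(w,a)+E(a,v)\big)$$
for all unit vectors $a$, with $c_p$ depending only on $p$.

Let $h=(1,(1-\tau)a)$ with $0<\tau\le1$, and let $y=(1,-v^*)$. Then $\langle y,h\rangle=\tau+(1-\tau)E(a,v)\ge\max\{\tau,E(a,v)/2\}$, so
$$\frac{\langle y,(1,w)\rangle}{\langle y,h\rangle}\le\langle\bar y,(1,w)\rangle,\qquad\bar y:=c_p\big(\tau^{-1}(1,-a^*)+(2,0)\big).$$
The vectors $y$ and $(1,w)$ generate $\mathcal K_p^*$ and $\mathcal K_p$, and $\langle\bar y,h\rangle=3c_p$. Thus $r_\beta(\mathcal K_p)\le3c_p$.

By contrast, the optimal barrier parameter is unbounded in $n$ when $p\ne2$. A $\nu$-barrier gives an ellipsoid approximating the $\ell_p$ ball within a factor $O(\nu)$ [21], and the best such factor is $(n-1)^{|1/2-1/p|}$.

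## 5 Monte Carlo Approximation for Second-Order Cones

Theorem 3.1 keeps the dimensions fixed and does not give an explicit convex set. We now remove both limitations for the cones of [26] under Gaussian noise. Let $\xi$ be standard Gaussian and
$$\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m},\qquad\mathcal K^k:=\{(x_1,x_2)\in\Re\times\Re^{k-1}\mid\|x_2\|\le x_1\}.$$
The rank of $\mathcal K$ is $r=\sum_i\min\{n_i,2\}$. Put
$$L:=\log(1/\varepsilon),\qquad\delta:=8\sqrt{(\log L)/L},\qquad\omega:=e\varepsilon(1+3\delta).$$
Given independent samples $\xi^1,\dots,\xi^N$, let $\mathcal C_N$ be the set of $X$ for which there are $h,w^1,\dots,w^N\in\mathcal K$ with
$$X(\xi^i)+w^i-h\in\mathcal K\quad(i=1,\dots,N),\qquad\omega h-\frac1N\sum_{i=1}^Nw^i\in\mathcal K. \tag{5.1}$$

This is an SOC system, and $\mathcal C_N$ is a convex cone. It is a cone-valued form of the conditional value-at-risk constraint [20, 25]; see [7, 14] for related multivariate forms. The factor $e$ in $\omega$ is familiar from the comparison of value-at-risk with expected shortfall [17].

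In this section, "small $\varepsilon$" means that $\varepsilon$ is below an absolute constant. We need three lemmas. The first says that the Chernoff bound for a Gaussian quadratic is nearly tight in every dimension.

**Lemma 5.1.** *Let $Q=\|A\xi+b\|^2$ with $A\ne0$. Put $\Lambda(\theta):=\log\mathbb Ee^{\theta Q}$ and $I(q):=\sup_{\theta\ge0}(\theta q-\Lambda(\theta))$. Then, for all $q$,*
$$\frac{c\,e^{-I(q)}}{1+I(q)}\le\mathrm{Prob}\{Q>q\}\le e^{-I(q)}.$$

*Proof.* The upper bound is Chernoff's. Since $I=0$ up to $\mathbb EQ$, we may assume $q\ge\mathbb EQ$. The function $\Lambda$ blows up at a finite point, so $q=\Lambda'(\theta)$ for some $\theta\ge0$. Under the law $\mathrm P_\theta$ with density $e^{\theta Q-\Lambda(\theta)}$, the vector $\xi$ is Gaussian, and $V:=Q-q$ has mean zero and variance $\sigma^2:=\Lambda''(\theta)$.

Hypercontractivity for polynomials of degree two [16] gives $\mathbb E_\theta V^4\le81\sigma^4$. By Hölder's inequality, $\mathbb E_\theta|V|\ge\sigma/9$. Hence $\mathrm P_\theta\{V>0\}$ and $\mathrm P_\theta\{V<0\}$ are both at least $1/324$, while $\mathrm P_\theta\{V>20\sigma\}\le1/400$.

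The concave function $t\mapsto\Phi^{-1}(\mathrm P_\theta\{V\le t\sigma\})$ is therefore bounded at $0$ by an absolute constant and increases by at least $c$ on $[0,20]$. It follows that $\mathrm P_\theta\{0<V\le t\sigma\}\ge ct$ for $0\le t\le1$. Taking $t=1/(1+\theta\sigma)$ gives
$$\mathrm{Prob}\{Q>q\}=e^{-I(q)}\,\mathbb E_\theta\big[e^{-\theta V}1_{V>0}\big]\ge\frac{c\,e^{-I(q)}}{1+\theta\sigma}.$$

It remains to bound $\theta\sigma$. The fourth moment bound gives $|\Lambda'''|\le9(\Lambda'')^{3/2}$, so $(\Lambda'')^{-1/2}$ is $5$-Lipschitz. If $\theta\sigma\ge2$, then $u\ge\theta/2$ and $\Lambda''(u)\ge\sigma^2/36$ on $[\theta-1/\sigma,\theta]$. Thus $I(q)=\int_0^\theta u\Lambda''(u)\,du\ge\theta\sigma/72$. In all cases $\theta\sigma\le2+72I(q)$. □

**Lemma 5.2.** *Let $\varepsilon$ be small and $\mathrm{Prob}\{X(\xi)\notin\mathcal K^k\}\le\varepsilon$. Then there is $h\in\mathcal K^k$ such that*
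$$\mathrm{Prob}\{X(\xi)+th\notin\mathcal K^k\}\le\varepsilon e^{-t+\delta|t|}\qquad(t\ge-1).$$

*Proof.* The case $k=1$ follows by applying the case $k=2$ to $(X,0)$. Let $k\ge2$, and suppose first that the covariance of $X(\xi)$ is nonsingular. Diagonalize this covariance and the form $\mathrm{diag}(1,-I)$ by one congruence that preserves the latter. Up to sign, the congruence is an automorphism of $\mathcal K^k$. We may therefore assume that the two parts $X_1,X_2$ of $X(\xi)$ are independent.

Put $T:=\|X_2\|-X_1$ and $H(t):=-\log\mathrm{Prob}\{T>t\}$. Then $T$ is a convex function of $\xi$ with a smooth positive density. With $I$ as in Lemma 5.1 for $Q=\|X_2\|^2$, define
$$J(t):=-\log\mathbb E\exp\big(-I((t+X_1)_+^2)\big).$$
Since $s\mapsto I(s_+^2)$ is convex and marginals of log-concave functions are log-concave [22], $J$ is convex. The function $x/(1-\log x)$ is convex on $(0,1]$. Conditioning on $X_1$, Lemma 5.1 and Jensen's inequality therefore give
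$$J\le H\le J+\log(1+J)+C. \tag{5.2}$$

Choose $t_0\le0$ with $H(t_0)=L$, and put $\lambda:=1/H'(t_0)$ and $h:=(\lambda,0)$. The event in the lemma is $\{T>\lambda t\}$, which is contained in $\{(T-t_0)/\lambda>t\}$. After the corresponding affine change of variable in $H$ and $J$, we have $H(0)=L$ and $H'(0)=1$. We must show that $H(t)\ge L+t-\delta|t|$ for $t\ge-1$.

By Ehrhard's inequality, $H=\psi\circ\zeta$ with $\zeta$ concave, $\zeta(0)=z$ and $\zeta'(0)=1/\gamma$. So (2.4) gives $H(t)\le L+t+t^2/(2\gamma^2)$. Put $\Delta:=2\log L$ and $\tau:=\gamma\sqrt\Delta$. For small $\varepsilon$ we have $\tau\ge1$ and $5\Delta/\tau\le\delta\le1/2$. By (5.2),
$$J(0)\ge L-\Delta,\qquad J(\pm\tau)\le L\pm\tau+\Delta/2.$$
Convexity of $J$ and (2.4) now yield
$$H(\pm\tau)\ge2J(0)-J(\mp\tau)\ge L\pm\tau-3\Delta\ge\psi\Big(z+\frac{\pm\tau-5\Delta}{\gamma}\Big).$$
By concavity, $\zeta(t)\ge z+(t-\delta|t|)/\gamma$ for $|t|\le\tau$, and (2.4) proves the claim in this range. For $t\ge\tau$, convexity gives
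$$H(t)\ge J(0)+t\,\frac{J(0)-J(-\tau)}{\tau}\ge L-\Delta+t\Big(1-\frac{3\Delta}{2\tau}\Big)\ge L+t-\delta t.$$

If the covariance is singular, consider $X^j:=X(\xi)+(1/j,0)+\sigma_jG$, where $G$ is an independent standard Gaussian vector. If $\sigma_j\downarrow0$ fast enough, the risk of $X^j$ is at most $\varepsilon+1/j$. The case already proved supplies vectors $h^j$ for these risk levels.

Since $\mathrm{Prob}\{X^j-h^j\notin\mathcal K^k\}<1/2$, separation gives $\mathbb EX^j-h^j\in\mathcal K^k$. Hence the $h^j$ are bounded. By Fatou's lemma, any accumulation point has the required property. □

**Lemma 5.3.** *Let $\varepsilon$ be small, $h\in\mathcal K^k$ and $p(t):=\mathrm{Prob}\{X(\xi)+th\notin\mathcal K^k\}$. If $p(0)\ge\varepsilon$, then*
$$\int_{-1}^\infty\big(p(t)-\varepsilon/L^2\big)_+\,dt\ge e\varepsilon(1-C/L).$$

*Proof.* This is clear if $p(t)=1$ for all $t<0$. Otherwise the concave nondecreasing function $\Phi^{-1}(1-p)$ is finite near $0$, and its value at $0$ is at most $z$. It is thus bounded above by $z+\lambda t/\gamma$ for some $\lambda\ge0$. By (2.4),
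$$p(t)\ge f(\lambda t),\qquad f(u):=\bar\Phi(z+u/\gamma)\ge\varepsilon e^{-u}\Big(1-\frac{u^2}{2L}\Big).$$
If $\lambda=0$, the integral is infinite. If $0<\lambda\le3$, it is at least
$$\frac1\lambda\int_{-\lambda}^L\Big(f(u)-\frac\varepsilon{L^2}\Big)du\ge\frac\varepsilon\lambda\Big(e^\lambda-\frac CL\Big)\ge e\varepsilon\Big(1-\frac CL\Big).$$
If $\lambda>3$, it is at least $\int_{-1}^0(f(3t)-\varepsilon/L^2)\,dt\ge\varepsilon((e^3-1)/3-C/L)\ge e\varepsilon$. □

**Theorem 5.4.** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $\xi$ be standard Gaussian in $\Re^d$ and let $\mathcal K$ be a product of $m$ second-order cones, of total rank $r$. Suppose $\varepsilon<\varepsilon_0$ and $N\ge Cd^2L^4/\varepsilon^2$, and put $\eta_N:=2\exp(-cN\varepsilon^2/L^4)$.*

(i) *Each fixed $X\in\mathcal F_\varepsilon$ belongs to $\mathcal C_N$ with probability at least $1-m\eta_N$.*

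(ii) *With probability at least $1-\eta_N$, every $X\in\mathcal C_N$ satisfies $R(X)\le r(1+4\delta)\varepsilon$.*

*In particular, $\kappa(\varepsilon)\le r(1+4\delta)$.*

*Proof.* The system (5.1) splits over the blocks of $\mathcal K$.

(i) Each block of $X$ has risk at most $\varepsilon$. For one block, take $h$ from Lemma 5.2 and put
$$U(x):=\inf\{u\ge0\mid X(x)+(u-1)h\in\mathcal K^k\}.$$
Then $U(\xi)$ is subexponential with an absolute constant, and
$$\mathbb EU\le\varepsilon\int_{-1}^\infty e^{-t+\delta|t|}dt\le e\varepsilon(1+2\delta).$$
By Bernstein's inequality [29, Section 2.8], the sample mean of $U$ exceeds $\omega$ with probability at most $2\exp(-cN\varepsilon^2\delta^2)\le\eta_N$. Outside this event, $w^i:=U(\xi^i)h$ solves (5.1) for the block. A union bound over the blocks proves (i).

(ii) For affine $Y$ and any $k$, the set $\{x\mid Y(x)\notin\mathcal K^k\}$ is the union of the positivity sets of two polynomials of degree at most two. These sets form a class of VC dimension $O(d^2)$. Apply the VC law of large numbers and the bounded differences inequality [29, Sections 8.3 and 2.9]. With probability at least $1-\eta_N$, the empirical and true probabilities of all these sets differ by at most $\varepsilon/L^2$. Assume this event.

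Consider one block, of rank $r_0\in\{1,2\}$, and a solution of (5.1). Adding the same small interior vector to $X$ and $h$ preserves (5.1). By lower semicontinuity of the risk, we may thus assume that $h$ is interior.

Take $\bar y$ from (4.1) with $\rho=r_0$, and put $s^i:=\langle\bar y,w^i\rangle\ge0$. Then $X(\xi^i)+(s^i-1)h\in\mathcal K^k$, and the mean of the $s^i$ is at most $r_0\omega$. If $\hat p$ is the empirical counterpart of $p$ in Lemma 5.3, it follows that
$$\int_{-1}^\infty(p-\varepsilon/L^2)_+\,dt\le\int_{-1}^\infty\hat p\,dt\le r_0e\varepsilon(1+3\delta).$$
Suppose $p(0)\ge\varepsilon':=r_0(1+4\delta)\varepsilon$. Since $\varepsilon'/\log^2(1/\varepsilon')\ge\varepsilon/L^2$, Lemma 5.3 at level $\varepsilon'$ bounds the left side below by $e\varepsilon'(1-C/L)$. This is impossible for small $\varepsilon$, because $1/L=o(\delta)$. Hence $p(0)<\varepsilon'$, and summing over the blocks proves (ii).

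Finally, take finitely many elements of $\mathcal F_\varepsilon$. For large $N$, with positive probability they all lie in $\mathcal C_N$ and the event in (ii) holds. Their sum then lies in $\mathcal C_N$, so its risk is at most $r(1+4\delta)\varepsilon$. □

Suppose (1.1) is replaced by (5.1) in an optimization problem that has an optimal solution. With the probabilities above, the optimal cost does not increase, and every feasible point has risk at most $r(1+4\delta)\varepsilon$. For $d\ge2$, Theorem 4.1 shows that no convex set containing $\mathcal F_\varepsilon$ has a smaller leading factor. In particular, for fixed rank, $\kappa(\varepsilon)\to r$ uniformly in the $n_i$ and in $d\ge2$.

## 6 Application to the Complexity of Chance-Constrained Programs

A nonconvex method is not a priori subject to the bound (1.2). We show that it is, unless $\mathrm P=\mathrm{NP}$ or the method takes superpolynomial time.

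Fix $\mathcal K$, the law of $\xi$, $\varepsilon\in(0,1)$, $\rho\ge1$ and a tolerance $\tau>0$. An instance of $\mathrm{CCP}(\rho,\tau)$ is a rational system of linear inequalities in auxiliary variables and in the coefficients of affine maps $Y_1,\dots,Y_t$. These coefficients are restricted to $[-1,1]$. The task is to distinguish between the following cases.

- **Yes:** some solution has $R(Y_i)\le\varepsilon$ for all $i$.
- **No:** no solution has $R(Y_i+\tau h_0)\le\rho\varepsilon$ for all $i$.

We use the hardness of Label Cover [1, 23]. An instance is a bipartite graph $(U,V,E)$ with maps $\pi_{uv}:[k]\to[k]$ for $uv\in E$, where $[k]:=\{1,\dots,k\}$. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. For every $\eta>0$ there is $k$ such that it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

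Our reduction follows a standard pattern from promise constraint satisfaction [2]. For exact semialgebraic constraints, a link between nonconvexity and hardness appears in [6].

**Theorem 6.1.** *Let $\mathcal K$ be a proper cone and let $\xi$ have connected support.*

(i) *If $\rho>\kappa(\varepsilon)$, then $\mathrm{CCP}(\rho,\tau)$ is solvable in polynomial time for every fixed $\tau>0$.*

(ii) *If $1\le\rho<\kappa(\varepsilon)$, then $\mathrm{CCP}(\rho,\tau)$ is NP-hard for every sufficiently small fixed $\tau>0$.*

*Proof.* (i) The convex hull of the part of $\mathcal F_\varepsilon$ with coefficients in $[-1,1]$ is compact. It lies in the open set
$$\big\{X\mid\mathrm{Prob}\{X(\xi)+\tau h_0\notin\mathrm{int}\,\mathcal K\}<\rho\varepsilon\big\}.$$
Some rational polytope lies between these two sets, and it does not depend on the instance. Requiring each $Y_i$ to lie in this polytope gives a linear program that distinguishes the two cases.

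(ii) Choose $X_1,\dots,X_s\in\mathcal F_\varepsilon$ and a probability vector $\lambda$ with $R(\sum\lambda_jX_j)>\rho\varepsilon$. Scale the $X_j$ by a common factor so that their coefficients lie in $(-1,1)$.

We may take the $X_j$ rational. To see this, let $\eta>0$, $S:=X_j^{-1}(\mathcal K)$ and $S':=(X_j+\eta h_0)^{-1}(\mathrm{int}\,\mathcal K)\supseteq S$. If the open set $S'\setminus S$ has probability zero, then $S$ meets the support in a nonempty relatively open and closed set, so $S$ has probability one. In either case $S'$ has probability greater than $1-\varepsilon$. Thus a neighborhood of $X_j+\eta h_0$ lies in $\mathcal F_\varepsilon$, and $X_j$ is a limit of rational points of $\mathcal F_\varepsilon$.

By lower semicontinuity, there is $\tau_0>0$ such that
$$R\Big(\sum_j\lambda_j'X_j+\tau h_0\Big)>\rho\varepsilon\quad\text{whenever }\|\lambda'-\lambda\|_\infty\le\tau_0,\ 0<\tau\le\tau_0. \tag{6.1}$$

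Take a Label Cover instance with soundness below $\tau_0$. Introduce a probability vector $x_w\in\Re^k$ for each vertex $w$, and impose
$$x_v(a')=\sum_{a:\,\pi_{uv}(a)=a'}x_u(a)\qquad(uv\in E,\ a'\in[k]).$$
For each $u\in U$ and each map $f:[k]\to[s]$, place a chance constraint on
$$Y_{u,f}:=\sum_ax_u(a)X_{f(a)}.$$
Since $k$ and $s$ are constants, this instance has polynomial size. A labeling that satisfies every edge gives $0$–$1$ vectors $x_w$. Each $Y_{u,f}$ is then one of the $X_j$, so we are in the Yes case.

Conversely, suppose a solution has $R(Y_{u,f}+\tau h_0)\le\rho\varepsilon$ for all $u,f$. Assume that all entries of some $x_u$ are below $\tau_0$. Cut $[k]$ into $s$ consecutive groups, making the $j$th cut where the partial sum of $x_u$ first reaches $\lambda_1+\dots+\lambda_j$. The mass of group $j$ is then within $\tau_0$ of $\lambda_j$, and the corresponding $f$ contradicts (6.1).

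Hence each $u\in U$ has a label $a$ with $x_u(a)\ge\tau_0$; assign it to $u$. For each edge $uv$ we then have $x_v(\pi_{uv}(a))\ge\tau_0$. Label each nonisolated $v\in V$ uniformly at random among its at most $1/\tau_0$ labels of mass at least $\tau_0$. Every edge is satisfied with probability at least $\tau_0$, which exceeds the soundness. So unsatisfiable instances of the gap problem are mapped to No instances. □

By Corollary 4.2, for nondegenerate Gaussian noise with $d\ge2$, this computational threshold tends to $2$ for SOC constraints of dimension at least two and to $k$ for linear matrix inequalities of order $k$. For the Student laws of Theorem 3.2, it tends to $r_{\alpha/(\alpha-1)}(\mathcal K)$ for every proper cone.

## 7 Conclusions

We have determined the small-risk cost of convexifying a conic chance constraint, in the worst case over nondegenerate Gaussian mixtures and over nondegenerate regularly varying laws of a given index above one. It is the exponential of a channel capacity of the cone. For Gaussian noise and second-order cones, the sampled system (5.1) attains this cost asymptotically in every dimension. Such constraints can therefore be treated by SOC programming and complementarity methods with the smallest possible leading loss.

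Three limitations remain. First, for a single Gaussian law and a cone with $\ell(\mathcal K)<r_1(\mathcal K)$, we only place the limit points of $\kappa(\varepsilon)$ between these two numbers. Second, the lower bounds allow all entries of $(A,b)$ to vary, so structured models, such as line limits with a deterministic rating, may admit smaller factors. Third, the constant $\varepsilon_0$ that our proof of Theorem 5.4 provides is far below the risk levels used in practice, and good bounds at moderate risk are still to be found.
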